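# Outspending the Truth: Stakes, Deadlines and Honest Capital in Recursive Proof Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the SPRIG protocol, a proof is examined through a tree of claims and questions, each backed by a deposit and subject to a deadline. An agent who is right can therefore lose by running out of money. Making replies cheap for one side seems to make them expensive for the other, and the obvious remedy uses deposits that vary exponentially with the number $L$ of levels.

We ask by what factor both sides can be outspent at once. In our model, honest agents are limited only by their capital, fees are neglected, and parameters are fixed for each level. An honest agent must obtain the right verdict without forfeiting a deposit. We show that both sides can withstand an opponent $\rho\ge1$ times richer, given a reserve of order $L$ bounties. The deposits need only differ by a factor $3\rho$, and the deadlines by a factor $O(L\rho\log(1+\rho))$.

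For $\rho\geq42$, both factors are optimal up to absolute constants among all level-by-level choices whose two factors have product below $2^{L-1}$. This lower bound assumes that questions may be repeated and that some statement needs all $L$ levels.

## 1. Introduction

### 1.1. Capital in a Proof Market

SPRIG was introduced by Carré, Gabriel, Hongler, Lacerda and Capano [1]. A claimer publishes a list of lemmas and locks a stake. A skeptic disputes a lemma by locking a bounty. Anyone may answer with a more detailed claim, and after at most $L$ levels a machine decides.

Two of the attacks listed in [1, §3.2] rely on wealth.

- The **Carpet-Bomber** asks more questions than the claimer can afford to answer. The suggested remedy is a large enough bounty relative to the stake, and ample time for claimers.
- The **Sandbagger** posts more answers than the skeptic can afford to question. The suggested remedy is a large enough stake relative to the bounty, and ample time for skeptics.

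These remedies pull in opposite directions. Since the contract does not know who is right, any advantage it gives to one side is also available to an attacker on that side. This leads to our question: *how much richer can the wrong side be allowed to be, whichever side it is?*

We call this factor the *leverage*. One could make every reply $\rho$ times cheaper than the move it answers, but the largest deposit would then be $\rho^{2L-2}$ times the smallest.

### 1.2. Money and Time

Let $M$ be the ratio of the largest deposit to the smallest, and $T$ the ratio of the longest deadline to the shortest. The smallest deposit must compensate the work of replying, and the shortest deadline must leave time to do it. So $M$ measures the barrier to entry and $T$ the slowness of the market.

We consider honest agents who have all the mathematical knowledge they need, pay no fees, and must never forfeit a deposit. For the lower bound, questions may be repeated and some statement needs all $L$ levels. When $MT<2^{L-1}$, the best leverage available to both sides is then, up to absolute constants,

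$$
\min\Big\{M,\ \frac{t}{\ln t}\Big\},\qquad t=3+\frac TL .
$$

In this range, money and time are complements. If $M$ is bounded, or if $T=O(L)$, the leverage is bounded, however large the other ratio is. The optimal order is attained with the same parameters at every level: bounties are larger than stakes, and skeptics have much longer deadlines than claimers.

### 1.3. Dispute Protocols and Resource Exhaustion

The closest earlier work concerns fraud proofs for blockchains.

**Parallel disputes.** BoLD [2] measures resistance to exhaustion by a similar quantity, the *resource ratio*. In its multi-level form it obtains this ratio by scaling stakes from one level to the next. Optimism's dispute game is closer to SPRIG, since anyone may contest any claim and every move is bonded. For the parameters surveyed in [4], these protocols tolerate opponents about $6.5$ and $2$ times richer, respectively.

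**Tournaments.** Permissionless Refereed Tournaments [3] and Dave [4] make the attacker's identities eliminate one another. The leverage then grows much faster with the time allowed. They rely on commitments to a unique correct computation and on matchmaking by the referee. SPRIG has neither.

**Reinvestment.** BATTLE [5] funds each round of disputes with the rewards of the previous one. An honest asserter with constant capital then defeats $C$ challengers in $O(\log C)$ rounds. Its disputes are two-party games of bounded duration, scheduled by the protocol.

We take the idea of reinvestment from BATTLE. In SPRIG, however, every reply opens a new public dispute, which can itself be flooded while the deadlines above it keep running. To handle this we adapt the busy-leaves argument of Blumofe and Leiserson [7]. We also allow the opponent to recover deposits by defeating his own moves, a weakness studied by Lee [6].

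To our knowledge, it was not known that both sides of such an open tree can be protected without exponential parameters, and no matching lower bound was known.

### 1.4. Outline

- In Section 2, the model is set up.
- In Section 3, the main defence and the main attack are described informally.
- In Section 4, the results are stated and their assumptions are discussed.
- In Appendices A, B and C, the proofs are given.

## 2. The Capital Game

In this section, we recall the rules of [1, §2.2] and define leverage. Throughout, $L\ge4$.

### 2.1. Claims, Questions and Payments

Claims and questions are called *nodes*. The root is a claim of level $L$. A reply to a claim of level $\ell$ is a question of level $\ell-1$ about one of its lemmas. A reply to a question of level $\ell$ is a machine-level proof or, if $\ell\ge1$, a claim of level $\ell$. From now on, "claim" excludes machine-level proofs.

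A claim of level $\ell$ locks a stake $\sigma_\ell=\sigma_\ell^\uparrow+\sigma_\ell^\downarrow$ and opens a *window* of length $\theta_\ell$. A question of level $\ell$ locks a bounty $\beta_\ell$ and opens a window of length $\tau_\ell$. Replies must be posted strictly before the window closes.

We use common words for the statuses of the two kinds of node.

- A node **stands** (is validated, or unanswered) once its window has closed and all its replies have fallen.
- A node **falls** (is invalidated, or answered) as soon as one of its replies stands.
- Until then, it is **pending**.

A machine-level proof stands or falls at once, according to whether it is correct. Its stake is locked only for that instant, and we neglect the computation fee.

A node that stands is refunded. A question that falls pays its bounty to the first reply that stands. A claim that falls pays $\sigma^\downarrow_\ell$ to the first reply that stands, and $\sigma^\uparrow_\ell$ to the question it was answering. The root has only a down stake.

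Payments are immediate and precede any moves made at the same instant. Each agent makes finitely many moves, and may make several at once. As in [1], play continues until every node is settled, even if the root is settled earlier.

### 2.2. Schedules

Give height $2\ell$ to claims of level $\ell$, and height $2\ell+1$ to questions of level $\ell$. Write $a_n$ and $w_n$ for the deposit and the window at height $n$. A node of height $n$ is answered at height $n-1$.

**Definition 1.** A *schedule* is a choice of positive deposits and windows, together with the splits of the stakes. Its *spreads* are

$$
M=\frac{\max a_n}{\min a_n},\qquad T=\frac{\max w_n}{\min w_n},
$$

where $1\le n\le 2L-1$. A schedule is *uniform* if $\sigma,\beta,\theta,\tau$ do not depend on the level, and all claims below the root have the same up stake $s$.

### 2.3. Honest Agents and Leverage

All claims obey a common length limit, and machine-level proofs have their own limit. A statement has *rank* $0$ if it has an admissible machine-level proof. Otherwise, its rank is the least $d$ such that it has an admissible claim whose lemmas all have rank below $d$. The rank is infinite if there is no such $d$. Two facts follow.

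- **(R1)** A statement of rank between $1$ and $\ell$ has a claim whose lemmas have rank at most $\ell-1$.
- **(R2)** If a statement has rank at least $\ell\ge1$, every claim for it has a lemma of rank at least $\ell-1$.

An *honest claimer* posts the root, for a statement of rank between $1$ and $L$, and wants it to stand. An *honest skeptic* faces a root whose statement has rank greater than $L$, and wants it to fall. Honest agents know all ranks and the corresponding proofs.

On either side, we refer to the honest agent as *she* and to her opponent as *he*. He may use any number of identities and reply to any node, including his own. Both may reinvest whatever they receive.

**Definition 2.** Capital $W$ is *safe* against capital $B$ if the honest agent, starting with $W$, has a strategy with the following property. Against every opponent starting with $B$, the root gets the right status and every node she posts stands.

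A side has *leverage* $\rho$ if there is a constant $W_0$, depending only on the schedule, such that $W_0+B/\rho$ is safe against $B$. This must hold for every $B$ and every root statement on which that side is right.

**Remark 3.** The lower bounds use three further assumptions.

1. Some statement has rank exactly $L$.
2. Some false statement can be claimed with itself as its only lemma.
3. A lemma may be questioned more than once.

The third agrees with the formal description in [1, §2.2.3], although [1, §§2.1.3, 2.4.2] contemplate restricting repetitions. None of the three is needed for the constructions.

## 3. Informal Discussion

### 3.1. The Patient Skeptic

Suppose that bounties are much larger than stakes. The claimer is then protected by prices. The skeptic, on the other hand, must lock a large bounty for each cheap false answer.

However, each false answer that falls pays her its up stake. The opponent cannot intercept this payment, because it goes to the question above the claim, regardless of who refutes it.

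She therefore reserves an equal share of her capital for each level. Whenever she has a backlog, the deepest backlogged level is using its whole share, and each of her questions at that level lies above a question that she has just asked. This forces her capital to grow at a rate of order $s/(L\beta\tau)$, wherever the opponent attacks. A long window $\theta$ lets her outgrow him.

### 3.2. The Procrastinator

The matching attack begins with a flood at one height. The opponent then divides time into epochs. During an epoch, he replies as late as he can to everything the honest agent posts in the disputes she has entered during that epoch. At the end of the epoch he abandons these disputes.

She can thus reinvest only once per epoch. An epoch can last as long as the sum of his windows over all the levels he can afford to pass through. This is the source of the factor $L$.

## 4. Results

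### 4.1. Sufficient Conditions

**Proposition 4.** *In a uniform schedule with $\tau\le\theta$, capital $2\sigma+3\sigma B/\beta$ is safe for the honest claimer against capital $B$.*

**Proposition 5.** *In a uniform schedule with $s>0$, capital $\beta(1+B/s)$ is safe for the honest skeptic against capital $B$. If $s\le\beta$, then so is any capital $W\ge L\beta$ such that*

$$
\frac\theta\tau>1+\frac{4L\beta}{s}\,\ln\Big(1+\frac BW\Big).
$$

**Theorem 6.** *Let $1\le\rho\le\rho'$. The uniform schedule*

$$
\sigma=1,\qquad s=\tfrac12,\qquad\beta=3\rho,\qquad\tau=1,\qquad\theta=25L\rho\ln(1+\rho')
$$

*gives leverage $\rho$ to the claimer and $\rho'$ to the skeptic. More precisely, capital $2+B/\rho$ is safe for the claimer, and capital $\max\{L\beta,\,B/\rho'\}$ is safe for the skeptic.*

For $L=9$ and $\rho=\rho'=10$, this gives $M=30$ and $T<5400$, whereas escalating deposits have $M=10^{16}$.

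The skeptic's leverage enters only through a logarithm. This suits the view of [1, §4.4.2] that accepting a wrong proof is the more serious error.

### 4.2. Necessary Conditions

The next theorem allows deposits and windows to depend on the level in any way.

**Theorem 7.** *Under the assumptions of Remark 3, let $42\le\rho\le\rho'$. Suppose that a schedule with $MT<2^{L-1}$ gives leverage $\rho$ to one side and $\rho'$ to the other. Then*

$$
M>\frac\rho8\qquad\text{and}\qquad T\ge\frac{L\rho\ln\rho'}{44}.
$$

The proof also shows that these costs recur throughout the tree. Every block of more than $1+\log_2(MT)$ consecutive heights in $[3,2L-1]$ contains a height $n$ with

$$
a_{n-1}>\frac\rho8\,a_n,\qquad w_n\ge\frac{(n-2)\rho\ln\rho'}{22}\,\min_j w_j .
$$

**Corollary 8.** *Under the assumptions of Remark 3, let $M,T\ge1$ satisfy $MT<2^{L-1}$. Let $\rho^*$ be the supremum of the leverages given to both sides by schedules with spreads at most $M$ and $T$. Put $t=3+T/L$ and $x=\min\{M,\,t/\ln t\}$. Then*

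$$
\frac{x}{300}\le\rho^*\le88\,x .
$$

### 4.3. Agents Who Accept Losses

An agent who cares only about the verdict could post decoys and abandon those that are attacked. For uniform schedules, the lower bound survives with the loss of a factor logarithmic in the opponent's capital.

**Proposition 9.** *Under the assumptions of Remark 3, consider a uniform schedule. Let $h\ge1$ be an integer with $2h+2<L$, let $0<B\le2^h\min\{\sigma,\beta\}$, and put $\rho=B/W$.*

*Suppose that, on either side, an honest agent with capital $W$ can force the right status for the root against every opponent with capital $\sigma+B$. She may forfeit deposits, but she replies only to the opponent's nodes. Then*

$$
M\ge\frac\rho6\qquad\text{and}\qquad T\ge\frac{L}{2h+2}\Big(\frac{\rho}{18}\ln\big(1+\tfrac\rho2\big)-1\Big).
$$

The attack used here posts at most two replies to any node.

### 4.4. Discussion of the Model

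These results concern solvency. They hold against irrational opponents, but they do not say whether a skeptic who is unsure has an incentive to ask. They also ignore fees and the difficulty of locating a flaw.

The claimer's knowledge matters in one further way. An opponent holding machine-level proofs that she lacks could answer his own questions and withdraw his bounties early. Keeping every bounty locked for at least time $\theta$ would restore the count in Appendix A.1.

We have not determined the optimum when $MT\ge2^{L-1}$, when repeated questions are forbidden, or when losses are accepted in non-uniform schedules. Time-dependent and claim-dependent parameters [1, §§2.4.1, 2.4.3] also lie outside the lower bounds.

## 5. Conclusion

In the model studied here, the Carpet-Bomber and the Sandbagger can be resisted together without changing the rules of SPRIG. Claimers are protected by large bounties, while skeptics are protected by long windows and by the up stakes they collect. Leverage $\rho$ costs a deposit spread of order $\rho$ and a deadline spread of order $L\rho\log\rho$. Under the assumptions of Theorem 7, no schedule improves either order.

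## Appendix A: Honest Strategies

### A.1. Proof of Proposition 4

She chooses the root so that its lemmas have rank at most $L-1$. She answers each question on one of her claims before its window closes, unless it has already fallen. She uses a machine-level proof if the statement has rank $0$, and (R1) otherwise.

As long as she can afford this, none of her claims falls and no question on them stands. Indeed, the first such question to stand would need her answer to have fallen earlier, and that would need an earlier such question to stand. So the opponent receives nothing from her, and at most $B/\beta$ of his questions are pending at any time.

At time $t$, we count her pending claims below the root, including one that she is about to post.

*Claims whose windows have closed.* Each carries a pending question, so there are at most $B/\beta$ of them.

*Claims whose windows are open.* These answer distinct questions asked in $(t-\theta-\tau,t]\subset(t-2\theta,t]$. The questions concern statements of positive rank, so none can fall less than $\theta$ after being asked. Split $(t-2\theta,t]$ into two half-open intervals of length $\theta$. The questions asked in one interval are all pending when the last of them is asked. Hence there are at most $2B/\beta$ of these claims.

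She therefore needs at most $3\sigma B/\beta$ for these claims, $\sigma$ for the root, and $\sigma$ for a machine-level answer. She never runs out, and all her nodes eventually stand. ∎

### A.2. Proof of Proposition 5

Call the root, and every claim answering one of her questions, a *target*. She puts at most one question on each target. She chooses a lemma whose rank exceeds the level of the question, which is possible by (R2) and induction. No machine-level answer to her questions is then correct.

A target is *waiting* if it is pending and she has not questioned it. A *miss* occurs when the window of a waiting target closes.

Before the first miss, no target stands and none of her questions falls, since either event would require an earlier event of the other kind. It therefore suffices to avoid misses.

Also, before the first miss, the opponent receives nothing from her. The up stake of every target below the root is either still locked or has been paid to her. Thus

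$$
\text{the number of targets is at most }1+B/s. \tag{A.1}
$$

With capital $\beta(1+B/s)$, she can question every target at once. This proves the first assertion.

**The strategy.** For the second assertion, let the root appear at time $0$. She moves only at the times $k\tau$ with $k\ge1$, which we call rounds. Let $X_k$ be her wealth at round $k$, including locked bounties, and put

$$
m_k=\Big\lfloor\frac{X_k}{L\beta}\Big\rfloor\ge1 .
$$

At each level, she questions waiting targets until none remains or she has $m_k$ pending questions there. Before the first miss, $X_k$ is nondecreasing. There are $L$ levels of questions, so the strategy is affordable.

If the root has fallen by round $1$, she is done. Otherwise she questions it in round $1$, which is in time because $\theta>\tau$. Let $N_k$ be the number of questions she has asked up to and including round $k$, and put

$$
Z_k=W+s(N_k-1).
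$$

This sequence is nondecreasing, $Z_1=W$, and $Z_k\le W+B$ by (A.1).

**Wealth.** After round $k$, at least $N_k-Lm_k$ of her questions have stood. Their targets have fallen, and each of them except the root has paid her $s$. Since $s\le\beta$,

$$
X_k\ge Z_k-sLm_k\ge Z_k-X_k .
$$

Using $\lfloor y\rfloor\ge y/2$ for $y\ge1$, we obtain

$$
m_k\ge\frac{Z_k}{4L\beta}. \tag{A.2}
$$

**Progress.** Suppose that some target is still waiting after round $k\ge2$. Let $\ell$ be the lowest level of such a target. She then has $m_k$ pending questions of level $\ell-1$.

Consider one of them. If it was asked in an earlier round, its window has closed, so it has a pending answer. That answer is a target of level below $\ell$. It is therefore not waiting, and it carries a pending question of hers.

Repeating this descent, we reach a question asked in round $k$. The $m_k$ starting questions have disjoint subtrees, so $N_k-N_{k-1}\ge m_k$. With $\varepsilon=s/(4L\beta)$, inequality (A.2) gives $Z_k-Z_{k-1}\ge\varepsilon Z_k$. Hence

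$$
Z_k\ge e^{\varepsilon}Z_{k-1}. \tag{A.3}
$$

**No miss.** Suppose that the first miss concerns a target posted at time $t\ge\tau$. The interval $(t,t+\theta)$ contains at least $\theta/\tau-1$ rounds, and (A.3) holds at each of them. Therefore

$$
We^{\varepsilon(\theta/\tau-1)}\le W+B,
$$

which contradicts the hypothesis. ∎

### A.3. Proof of Theorem 6

The claimer's bound is Proposition 4. For the skeptic, we have $B/W\le\rho'$ and $4L\beta/s=24L\rho$. Since $L\rho\ln(1+\rho')>1$, the condition of Proposition 5 holds. ∎

## Appendix B: Lower Bounds

In all the attacks, the opponent chooses his replies as follows.

- Against a claimer, the root statement has rank $L$. By (R2), his questions of level $\ell$ can concern statements of rank at least $\ell$. He never asks at level $0$, so she never has a machine-level answer.
- Against a skeptic, he uses the false statement of Remark 3, and he answers questions by restating it.

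### B.1. The Procrastinator's Inequality

For $2\le n\le2L-1$, put $r_n=a_n/a_{n-1}$. Given $R>0$, let $m=m_R(n)$ be the first term of $n-1,n-3,\ldots$ such that $m\le2$ or $r_m<R$. Put

$$
V_R(n)=w_{n-1}+w_{n-3}+\cdots+w_m .
$$

**Lemma 10.** *If the side that replies to nodes of height $n$ has leverage $\rho_n$, then for every $R>0$,*

$$
1+\rho_n\le\Big(1+r_n+\frac1R\Big)^{\lfloor w_n/V_R(n)\rfloor+1}. \tag{B.1}
$$

*Proof.* Write

$$
V=V_R(n),\qquad \kappa=r_n+\frac1R,\qquad E=\Big\lfloor \frac{w_n}V\Big\rfloor+1,\qquad G=(1+\kappa)^E,
$$

and let $A=a_1+\cdots+a_{2L}$. Suppose that she plays a safe strategy with capital $W$. She never replies to her own node, since the node and the reply cannot both stand.

*The attack.* The opponent first follows a single branch, replying at once, until she posts a node of height $n+1$. This costs him at most $A$. At that moment, which we call time $0$, he posts $N$ replies to this node, where

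$$
N=\Big\lfloor\frac{D}{a_{n-1}}\Big\rfloor+1,\qquad D=\frac{(W+A)(G-1)}\kappa .
$$

Each of these replies, together with its descendants, is a *thread*.

Divide $[0,w_n)$ into $E$ equal half-open *epochs*. Their length is $\lambda V$ for some $\lambda<1$. A thread belongs to the epoch in which she first replies to its top node.

Whenever she posts a node of height $j$ in a thread at time $t$, he replies at time $t+\lambda w_j$, provided that this is before the end of the thread's epoch. He makes no other moves.

Any node of hers of height $m$ appears at least $\lambda(V-w_m)$ after the start of the thread's epoch. So he never replies to it. He replies only at heights $j>m$, where $r_j\ge R$. Each reply thus costs at most $1/R$ times her deposit.

*Nothing in a thread is settled before its epoch ends.* The first node to be settled would have to stand without having received any reply. It cannot be hers, because he would have replied before its window closed. It cannot be his, because its parent would then fall, contrary to safety.

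*Accounting.* Let $D_e$ be the total she deposits during epoch $e$ in threads of that epoch. His deposits in these threads total at most $\kappa D_e$. Here we charge each top node to her first reply to it, and each of his other nodes to its parent.

Her deposits $D_e$ are all locked simultaneously. Before the end of epoch $e$, she can have received money only from the initial branch and from threads of earlier epochs. Hence

$$
D_e\le W+A+\kappa(D_1+\cdots+D_{e-1}).
$$

It follows that $D_e\le(W+A)(1+\kappa)^{e-1}$ and $\sum_eD_e\le D$.

She therefore enters at most $D/a_{n-1}<N$ threads before time $w_n$. One top node stands, and her node of height $n+1$ falls.

His total outlay is at most

$$
A+Na_n+D/R\le A+a_n+(G-1)(W+A).
$$

These estimates hold up to any moment until which he has followed the plan, so this capital is enough to complete it. If $\rho_n>G-1$ and $W=W_0+B/\rho_n$, the outlay is less than $B$ for large $B$. This contradicts leverage $\rho_n$. ∎

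### B.2. Proof of Theorem 7

Choose units so that the smallest deposit and the smallest window below the root are both $1$. Let $\rho_n$ be the claimer's leverage for odd $n$, and the skeptic's for even $n$. Thus $\rho_n\ge42$ and $\rho_{n+2}=\rho_n$. For $m=m_R(n)$, we have

$$
V_R(n)\ge w_m+\frac{n-1-m}{2}. \tag{B.2}
$$

Call a height $n\ge2$ *cheap* if $r_n\ge\rho_n/2$, and *costly* if $r_n<8/\rho_{n-1}$. Write $m(n)$ and $V(n)$ for the values obtained with $R=\rho_{n-1}/2$. Then either $m(n)\le2$ or $m(n)$ is not cheap. The heights $n-1,n-3,\ldots$ above $m(n)$ are all cheap.

**Lemma 11.** *For every $n\ge2$, we have $V(n)\ge(n-2)/2$.*

*Proof.* We first show by induction that $r_n<1$ implies $w_n\ge n-1$. Apply (B.1) with $R=1$. The base is less than $3$, so the exponent is at least $3$, and $w_n\ge2V_1(n)$.

For $m=m_1(n)$, either $m\le2$ or the induction hypothesis applies. In both cases,

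$$
w_m\ge\max\{1,m-1\}\ge m/2 .
$$

By (B.2), $V_1(n)\ge(n-1)/2$, which completes the induction. The same computation now gives $V_1(n)\ge(n-1)/2$ for every $n$.

Next, suppose that $n$ is not cheap. With $R=1$, the base in (B.1) is $2+r_n<1+\rho_n$. So the exponent is at least $2$, and $w_n\ge V_1(n)\ge(n-1)/2$.

Thus $w_m\ge(m-1)/2$ for $m=m(n)$, this being trivial if $m\le2$. Inequality (B.2) concludes the proof. ∎

**Lemma 12.** *If $n$ is costly, then $a_{n-1}>\rho a_n/8$ and $w_n\ge(n-2)\rho\ln\rho'/22$.*

*Proof.* The first inequality follows from the definition. For the second, take $R=\rho_{n-1}/2$ in (B.1). The base is less than $1+10/\rho_{n-1}$, so

$$
\frac{w_n}{V(n)}+1\ge\frac{\rho_{n-1}\ln(1+\rho_n)}{10}>15 .
$$

Together with Lemma 11, this gives

$$
w_n\ge\frac{n-2}{2}\cdot\frac{14}{15}\cdot\frac{\rho_{n-1}\ln\rho_n}{10}.
$$

Finally, $\rho_{n-1}\ln\rho_n\ge\rho\ln\rho'$, because $y/\ln y$ is increasing for $y\ge e$. ∎

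**Lemma 13.** *If $3\le p\le q\le2L-1$ and no height in $[p,q]$ is costly, then $MT\ge2^{q-p}$.*

*Proof.* Let $n\in[p,q]$ be a height that is not cheap. We first show that

$$
r_nw_n\ge2V(n). \tag{B.3}
$$

Take $R=\rho_{n-1}/2$ in (B.1). Since $n$ is not costly, the base is at most $1+5r_n/4$.

If $r_n\ge2$, this is less than $1+\rho_n$. So $w_n\ge V(n)$, and (B.3) follows. If $r_n<2$ and (B.3) failed, we would have the contradiction

$$
43\le1+\rho_n\le\Big(1+\frac{5r_n}4\Big)^{1+2/r_n}<\frac72\,e^{5/2}<43 .
$$

We now show, by induction over the heights $n\in[p,q]$ that are not cheap, that

$$
a_nw_n\ge2^{n-p}. \tag{B.4}
$$

Put $m=m(n)$. Consider $j\in\{n-1,n-3,\ldots\}$ with $j>\max\{m,p\}$. Then $j$ is cheap and $j-1$ is not costly, so

$$
\frac{a_j}{a_{j-2}}=r_jr_{j-1}\ge\frac{\rho_j}{2}\cdot\frac8{\rho_{j-2}}=4 .
$$

If $m\ge p$, then $m$ is not cheap and $a_{n-1}\ge2^{n-1-m}a_m$. By (B.3) and the induction hypothesis,

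$$
a_nw_n\ge2a_{n-1}w_m\ge2^{n-m}a_mw_m\ge2^{n-p}.
$$

If $m<p$, we descend by steps of two from $n-1$ to $p$ or $p-1$. This gives $a_{n-1}\ge2^{n-1-p}$, and (B.3) again yields (B.4).

Finally, let $n$ be the largest height in $[p,q]$ that is not cheap. All larger heights $j\le q$ have $r_j\ge2$. Therefore

$$
MT\ge a_qw_n\ge2^{q-n}a_nw_n\ge2^{q-p}.
$$

If every height in $[p,q]$ is cheap, then already $M\ge2^{q-p}$. ∎

Since $MT<2^{L-1}$, Lemma 13 provides a costly height $n\in[L,2L-1]$. Lemma 12 and the inequality $n-2\ge L/2$ give the theorem. The statement about blocks follows from the same two lemmas. ∎

### B.3. Proof of Corollary 8

Suppose that both sides have leverage $\rho$. If $\rho<42$, then $\rho\le88x$ because $x\ge1$.

Otherwise, Theorem 7 gives $\rho<8M$ and $\rho\ln\rho\le44t$. Either $\rho\le\sqrt t\le t/\ln t$, or $\rho>\sqrt t$ and hence $\rho\le88t/\ln t$. This proves the upper bound.

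If $x\ge100$, apply Theorem 6 with $\rho=\rho'=x/100$. Its spreads satisfy

$$
3\rho\le M,\qquad 25L\rho\ln(1+\rho)\le Lt/4\le T .
$$

If $x<100$, take $\sigma=\beta$, $s=\sigma/2$ and $\theta=\tau$. Proposition 4 and the first part of Proposition 5 give both sides leverage $1/3$. ∎

## Appendix C: Proof of Proposition 9

Fix a side. Let $c$ be her deposit and $b$ his. Let $u$ be the time she has to reply, and $v$ the time he has. Put

$$
\kappa=\frac{3b}{c},\qquad E=\Big\lfloor\frac{2(h+1)u}{Lv}\Big\rfloor+1,\qquad G=(1+\kappa)^E .
$$

We claim that

$$
G\ge1+\rho/2. \tag{C.1}
$$

Suppose instead that $W(G-1)<B/2$.

**The attack.** Give *generation* $0$ to the root if she is the claimer, and to her questions on the root if she is the skeptic. Each of his replies increases the generation by one, and each of hers preserves it. Her nodes have generations $0,\ldots,L-1$. She wins only if a node of generation $0$ stands, and we consider the play up to the first such moment.

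He replies twice, at once, to each of her nodes of generation below $h$. Call nodes of these generations *upper*. His nodes of generation $h$ are the tops of threads. With the root posted at time $0$, all her upper nodes and all her replies to tops appear before time $(h+1)u$.

Divide $[0,(h+1)u)$ into $E$ equal epochs. Their length is less than $Lv/2$, so it equals $\lambda(L-h)v$ for some $\lambda<1$. Inside the threads, he plays as in Lemma 10, replying after a delay $\lambda v$ until the thread's epoch ends. He never replies to a node of generation $L-1$.

Before a thread's epoch ends, none of her nodes in it stands. Indeed, the first to do so would have received a reply, whose fall requires an earlier such node to stand. Consequently, none of his nodes in the thread falls during that time.

**Her income.** Define $D_e$ as in Lemma 10. By the end of epoch $e$, these deposits are either still locked or have been lost.

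Each of his fallen upper nodes has a standing reply. Each of her standing upper nodes has two fallen replies. So the number of his fallen upper nodes is at most the number of fallen tops, and so is the number of her standing upper nodes.

Before the end of epoch $e$, at most $(D_1+\cdots+D_{e-1})/c$ tops have fallen. Her income is therefore at most $(2b/c)(D_1+\cdots+D_{e-1})$ from the threads, and at most half that amount from upper nodes.

Her initial capital plus her income thus gives

$$
D_e\le W+\kappa(D_1+\cdots+D_{e-1})\le W(1+\kappa)^{e-1},
$$

and

$$
\sum_eD_e\le D:=\frac{W(G-1)}\kappa .
$$

She enters at most $D/c<B/(6b)<2^h$ threads. But a standing node of generation $0$ requires at least $2^h$ fallen tops. So she loses.

**His outlay.** Apart from a possible root stake, he pays for three kinds of reply.

- Replies inside threads cost at most $bD/c=W(G-1)/3$.
- Replies to her standing upper nodes cost at most $2bD/c=2W(G-1)/3$.
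- Her other upper nodes are pending or fallen, so they number at most $W(1+\kappa)^{E-1}/c$. Replies to them cost at most $\tfrac23W\kappa(1+\kappa)^{E-1}\le\tfrac23W(G-1)$.

The total is less than $B$. As in Lemma 10, these bounds hold throughout the play, so he can afford the attack. This contradiction proves (C.1).

**The two sides.** One side has $u\le v$. For that side $E=1$, since $2h+2<L$. Then (C.1) gives $b/c\ge\rho/6$, and hence $M\ge\rho/6$.

For the other side, $b$ and $c$ are exchanged, so $\kappa\le18/\rho$. Also $u/v=T$. Taking logarithms in (C.1) gives

$$
\ln\Big(1+\frac\rho2\Big)\le\frac{18}{\rho}\Big(\frac{(2h+2)T}{L}+1\Big),
$$

which is the stated bound on $T$. ∎

## References

[1] S. Carré, F. Gabriel, C. Hongler, G. Lacerda and G. Capano. *Smart Proofs via Smart Contracts: Succinct and Informative Mathematical Derivations via Decentralized Markets.* arXiv:2102.03044, 2021.

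[2] M. M. Alvarez et al. *BoLD: Fast and Cheap Dispute Resolution.* Advances in Financial Technologies, LIPIcs 316, 2:1–2:19, 2024.

[3] D. Nehab and A. Teixeira. *Permissionless Refereed Tournaments.* arXiv:2212.12439, 2022.

[4] D. Nehab, G. Coutinho de Paula and A. Teixeira. *Dave: a decentralized, secure, and lively fraud-proof algorithm.* arXiv:2411.05463, 2024.

[5] S. D. Lerner and A. Futoransky. *BATTLE for Bitcoin: Capital-Efficient Optimistic Bridges with Large Committees.* arXiv:2510.06468, 2025.

[6] S. Lee. *Hollow Victory: How Malicious Proposers Exploit Validator Incentives in Optimistic Rollup Dispute Games.* arXiv:2504.05094, 2025.

[7] R. D. Blumofe and C. E. Leiserson. *Scheduling Multithreaded Computations by Work Stealing.* Journal of the ACM 46(5), 720–748, 1999.
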